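\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, bm}
\let\labelindent\relax
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\bu}{\bm{u}}
\newcommand{\Let}{\coloneqq}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\etac}{\eta^{\mathrm{c}}}
\newcommand{\etax}{\eta^{\mathrm{x}}}
\newcommand{\etaf}{\eta^{\mathrm{f}}}
\newcommand{\etag}{\eta^{\mathrm{g}}}
\newcommand{\etah}{\widehat{\eta}}
\newcommand{\tF}{\widetilde{F}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator*{\minimize}{minimize}

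\title{\LARGE \bf An elementary proof of the frequency-constrained Pontryagin maximum principle on matrix Lie groups, with a corrected non-triviality condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This article gives a short, self-contained proof of the discrete-time Pontryagin maximum principle (PMP) on matrix Lie groups due to Kotpalliwar, Paruchuri, Phogat, Chatterjee and Banavar. The problem has continuously differentiable data, convex compact control sets, inequality constraints on the states and linear constraints on the spectrum of the controls. The proof uses only compactness and the chain rule. It recovers every assertion of the PMP under the original hypotheses, except that the non-triviality condition must count the multipliers of the state constraints; an example shows that the statement is false without them. The same proof gives the original non-triviality condition when the state constraints are quasinormal, for instance when they are affine.
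\end{abstract}

\section{Introduction}
\label{sec:intro}

A controller for a mechanical system has to respect the limits of the hardware. The torque available to a spacecraft is bounded, its momentum must stay in a safe range, and certain frequencies must be absent from the torque if flexible appendages are not to resonate. Moreover, its orientation evolves on a Lie group and not on a vector space. Kotpalliwar et al.\ \cite[Theorem III.1]{KPPCB} gave first order necessary conditions for discrete-time optimal control problems with all these features, in the form of a Pontryagin maximum principle (PMP). Their result combines the frequency-constrained Euclidean PMP of \cite{PC} with the PMP on matrix Lie groups of \cite{PCB}.

The available proofs rest on substantial machinery. In \cite{KPPCB} the state is enlarged to absorb the frequency constraints, the whole trajectory is written in exponential coordinates, and Boltyanskii's method of tents \cite{Bol} supplies multipliers that are then transported back to the group. The simplest earlier proof known to us is that of Assif, Chatterjee and Banavar \cite{ACB}. It embeds the state manifold in a Euclidean space by Whitney's theorem, extends the data, computes tents of the state constraints and their dual cones, and invokes the PMP of \cite{PC}, which is itself proved by the method of tents. Kipka and Gupta \cite{KG} treat state constraints on manifolds, without frequency constraints, by exact penalization and nonsmooth analysis. Both \cite{ACB} and \cite{KG} allow general manifolds and non-convex control sets; our concern is the problem of \cite{KPPCB}.

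Our contribution is a proof for this problem that invokes no other maximum principle, multiplier rule or separation theorem, and needs no auxiliary states, coordinates or extension of the data. The states are functions of the controls, so the optimization takes place on a convex compact subset of a Euclidean space from the start. A quadratic penalty on this set produces the multipliers of the constraints. The adjoint variables are then \emph{defined} as derivatives of the tails of the Lagrangian, and the group enters only through the product rule for matrices.

The ingredients are classical. The penalty argument is McShane's \cite{McS}; the sign information that it provides, and the related notion of quasinormality, come from Hestenes \cite{Hes} and from Bertsekas and Ozdaglar \cite{BO}. Obtaining adjoint equations by differentiating a cost-to-go goes back at least to Dreyfus \cite{Dre}, and elimination of the states is used to prove discrete-time PMPs in \cite{KG} and \cite{DH}. We prove everything that we borrow.

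One assertion of \cite[Theorem III.1]{KPPCB} cannot be proved as printed: its non-triviality condition leaves out the multipliers of the state constraints, and in that form the theorem is false. We prove the condition with these multipliers included, which is what the argument in \cite{KPPCB} yields, under no additional hypothesis. We also prove the printed condition for quasinormal state constraints. The difference between the two conditions was pointed out in \cite[Remark 4.3]{ACB}, where they are shown to agree under a regularity assumption stronger than quasinormality.

The problem and the notation are described in \S\ref{sec:setup}, and the PMP is stated in \S\ref{sec:main}. Its proof occupies \S\ref{sec:proof}, and \S\ref{sec:examples} contains two examples on the non-triviality condition.

\section{Problem setup}
\label{sec:setup}

Our notation largely follows \cite{KPPCB}. For a positive integer \(n\) we write \([n] \Let \{0, \ldots, n-1\}\) and \([n]^* \Let \{1, \ldots, n-1\}\). The \(j\)th component of a vector \(y\) is \(y^{(j)}\); inequalities between vectors and the positive part \(y^+ \Let \max\{y, 0\}\) are understood componentwise, and \(\norm{\cdot}\) is the Euclidean norm. Throughout, \(G\) is a matrix Lie group with identity \(e\), and its Lie algebra \(\g\) is identified with \(\g^*\) by a fixed inner product.

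Over a horizon \(N \ge 1\), the state \(z_t = (q_t, x_t) \in G \times \R^d\) responds to the control \(u_t \in \R^m\) according to
\begin{equation}
\label{e:system}
\begin{cases}
q_{t+1} = q_t \, s_t(q_t, x_t)\\
x_{t+1} = f_t(q_t, x_t, u_t)
\end{cases}
\quad \text{for } t \in [N],
\end{equation}
where \(s_t : G \times \R^d \to G\) and \(f_t : G \times \R^d \times \R^m \to \R^d\) are continuously differentiable (\(C^1\)). As in \cite{KPPCB}, an open set \(\mathcal{O} \subset \g\) is given such that
\begin{enumerate}[label=(\alph*), leftmargin=*]
\item \label{a:diffeo} \(\exp\) maps \(\mathcal{O}\) diffeomorphically onto \(\exp(\mathcal{O})\), and
\item \label{a:step} every \(s_t\) takes its values in \(\exp(\mathcal{O})\).
\end{enumerate}
The inverse of this diffeomorphism is denoted by \(\exp^{-1}\).

\subsubsection*{Frequency constraints}
The real and imaginary parts of each discrete Fourier coefficient of each control channel are linear functions of \(\bu \Let (u_0, \ldots, u_{N-1}) \in \R^{mN}\). Requiring a chosen set of these coefficients to vanish therefore amounts to
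\begin{equation}
\label{e:freq}
F \bu \Let \sum_{t=0}^{N-1} \tF_t u_t = 0
\end{equation}
for certain matrices \(\tF_t \in \R^{\ell \times m}\). In what follows these matrices may be arbitrary.

The optimal control problem is
\begin{equation}
\label{e:problem}
\begin{aligned}
& \minimize_{\bu} && \sum_{t=0}^{N-1} c_t(q_t, x_t, u_t) + c_N(q_N, x_N)\\
& \text{subject to} &&
\begin{cases}
\text{\eqref{e:system} and \eqref{e:freq}},\\
(q_0, x_0) = (\bar{q}, \bar{x}),\\
u_t \in \U_t \quad \text{for } t \in [N],\\
\varphi_t(q_t, x_t) \le 0 \quad \text{for } t \in [N+1]^*,
\end{cases}
\end{aligned}
\end{equation}
where
\begin{enumerate}[label=(\ref{e:problem}-\roman*), leftmargin=*, widest=iii, align=left]
\item the initial state \((\bar{q}, \bar{x}) \in G \times \R^d\) is given;
\item the real-valued costs \(c_0, \ldots, c_N\) and the constraint maps \(\varphi_t : G \times \R^d \to \R^{n_t}\) are \(C^1\);
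\item each \(\U_t \subset \R^m\) is convex and compact.
\end{enumerate}

Two operations on the group appear in the PMP. Let \(\Phi_q\) be left multiplication by \(q \in G\), so that \(T_e\Phi_q(\chi) = q\chi\) for \(\chi \in \g\). For \(a \in T_q^* G\) and \(\beta \in \g\), the elements \(T_e^*\Phi_q(a)\) and \(\Ad_{q^{-1}}^* \beta\) of \(\g\) are determined by
\[
\ip{T_e^*\Phi_q(a)}{\chi} = a(q\chi), \quad
\ip{\Ad_{q^{-1}}^* \beta}{\chi} = \ip{\beta}{q^{-1} \chi q}
\]
for all \(\chi \in \g\). Derivatives are denoted by \(\D\), with a subscript for partial derivatives, and \(\mu \D\varphi\) stands for \(\sum_j \mu^{(j)} \D\varphi^{(j)}\).

The following notion \cite{Hes, BO} is needed only for the stronger form of non-triviality.

\begin{definition}
\label{d:quasi}
A \(C^1\) map \(\varphi : G \times \R^d \to \R^n\) is \emph{quasinormal} at a point \(z\) with \(\varphi(z) \le 0\) if there do not exist a non-zero vector \(\mu \le 0\) and a sequence \(z^k \to z\) such that \(\mu \D\varphi(z) = 0\) and
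\[
\varphi^{(j)}(z^k) > 0 \quad \text{for all \(k\) and all \(j\) with } \mu^{(j)} \neq 0.
\]
\end{definition}

\begin{remark}
\label{r:quasi}
By continuity, a vector \(\mu\) as above is supported on the active components, those with \(\varphi^{(j)}(z) = 0\). Hence \(\varphi\) is quasinormal at \(z\) if no component is active, or more generally if no non-trivial non-negative combination of the derivatives of the active components vanishes at \(z\); this is the regularity assumption of \cite{ACB}. It is also quasinormal if the active components are affine in some chart around \(z\). Indeed, \(\ip{\mu}{\varphi}\) would then be affine in the chart, with zero value and zero derivative at \(z\), and so could not be negative at points \(z^k \to z\).
\end{remark}

\section{Main result}
\label{sec:main}

We shall prove the PMP in the following form.

\begin{theorem}
\label{th:main}
Under the hypotheses of \S\ref{sec:setup} on \eqref{e:system} and \eqref{e:problem}, suppose that \(\bu^\circ = (u_t^\circ)_{t=0}^{N-1}\) solves \eqref{e:problem} and generates the states \(z_t^\circ = (q_t^\circ, x_t^\circ)\). For \((\nu, \vartheta) \in \R \times \R^\ell\), \((\varrho, \zeta) \in \g \times \R^d\) and \(t \in [N]\), let
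\begin{equation}
\label{e:H}
\begin{aligned}
& H^{\nu, \vartheta}(\varrho, \zeta, t, q, x, u)\\
& \quad \Let \nu c_t(q, x, u) + \ip{\varrho}{\exp^{-1}(s_t(q, x))}\\
& \qquad\quad + \ip{\zeta}{f_t(q, x, u)} + \ip{\vartheta}{\tF_t u}.
\end{aligned}
\end{equation}
Then one can find
\begin{itemize}[label=\(\circ\), leftmargin=*]
\item adjoint variables \(\etag_t \in \g\) and \(\etaf_t \in \R^d\) for \(t \in [N]\),
\item multipliers \(\etax_t \in \R^{n_t}\) for \(t \in [N+1]^*\), and
\item multipliers \(\etac \in \{-1, 0\}\) and \(\etah \in \R^\ell\)
\end{itemize}
that satisfy the conditions below, in which \(H \Let H^{\etac, \etah}\) and
\begin{gather*}
\gamma_t^\circ \Let (\etag_t, \etaf_t, t, q_t^\circ, x_t^\circ, u_t^\circ), \quad
s_t^\circ \Let (q_t^\circ)^{-1} q_{t+1}^\circ,\\
\kappa_t \Let \D\exp^{-1}(s_t^\circ) \circ T_e\Phi_{s_t^\circ}, \quad
\beta_t \Let \kappa_t^* \etag_t.
\end{gather*}
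\begin{enumerate}[label=\textup{(\roman*)}, leftmargin=*, align=left, widest=iii]
\item \label{c:nontriv} Non-triviality:
\begin{enumerate}[label=\textup{(i-\alph*)}, ref=\textup{(i-\alph*)}, leftmargin=*]
\item \label{c:weak} \(\etac\), \(\etah\) and \((\etax_t)_{t=1}^{N}\) are not all zero;
\item \label{c:strong} if every \(\varphi_t\) is quasinormal at \(z_t^\circ\), then \(\etac\), \(\etah\) and \((\etag_t, \etaf_t)_{t=0}^{N-1}\) are not all zero.
\end{enumerate}
\item \label{c:dyn} State dynamics, for \(t \in [N]\):
\[
q_{t+1}^\circ = q_t^\circ \exp\bigl(\D_\varrho H(\gamma_t^\circ)\bigr), \quad
x_{t+1}^\circ = \D_\zeta H(\gamma_t^\circ);
\]
and adjoint dynamics, for \(t \in [N]^*\):
\begin{align*}
\beta_{t-1} &= T_e^*\Phi_{q_t^\circ}\bigl(\D_q H(\gamma_t^\circ) + \etax_t \D_q \varphi_t(z_t^\circ)\bigr)\\
&\quad + \Ad^*_{\exp(-\D_\varrho H(\gamma_t^\circ))} \beta_t,\\
\etaf_{t-1} &= \D_x H(\gamma_t^\circ) + \etax_t \D_x \varphi_t(z_t^\circ).
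\end{align*}
\item \label{c:trans} Transversality:
\begin{align*}
\beta_{N-1} &= T_e^*\Phi_{q_N^\circ}\bigl(\etac \D_q c_N(z_N^\circ) + \etax_N \D_q \varphi_N(z_N^\circ)\bigr),\\
\etaf_{N-1} &= \etac \D_x c_N(z_N^\circ) + \etax_N \D_x \varphi_N(z_N^\circ).
\end{align*}
\item \label{c:grad} Non-positive gradient of the Hamiltonian, for \(t \in [N]\):
\[
\ip{\D_u H(\gamma_t^\circ)}{w - u_t^\circ} \le 0 \quad \text{for every } w \in \U_t.
\]
\item \label{c:slack} Complementary slackness, for \(t \in [N+1]^*\):
\[
(\etax_t)^{(j)} \varphi_t^{(j)}(z_t^\circ) = 0 \quad \text{for } j = 1, \ldots, n_t.
\]
\item \label{c:sign} Non-positivity: \(\etax_t \le 0\) for \(t \in [N+1]^*\).
\end{enumerate}
\end{theorem}

\begin{remark}
Conditions \ref{c:dyn}--\ref{c:sign} are exactly those of \cite[Theorem III.1]{KPPCB}. That theorem asserts the conclusion of \ref{c:strong} for all smooth \(\varphi_t\), which is refuted in \S\ref{sec:examples}. Its proof shows that the full family of multipliers, the \(\etax_t\) included, is non-zero, as in \cite[Theorem 2.5]{PCB}, and this follows from \ref{c:weak}.
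\end{remark}

\section{Proof of the main result}
\label{sec:proof}

The proof has three steps, which we list first and then carry out.
\begin{enumerate}[label=(S-\roman*), leftmargin=*, widest=iii, align=left]
\item \label{s:one} Penalizing the constraints in the space of controls gives \(\etac\), \(\etax_t\), \(\etah\) and an inequality for the derivative of the Lagrangian.
\item \label{s:two} The derivatives of the tails of the Lagrangian are taken as the adjoint variables.
\item \label{s:three} Differentiating one stage of the dynamics gives the remaining conditions.
\end{enumerate}

\subsubsection*{\ref{s:one} Multipliers via a penalty}
For \(\bu \in \R^{mN}\), let \(z_t(\bu)\) be the states that \eqref{e:system} generates from \((\bar{q}, \bar{x})\), let \(J(\bu)\) be the resulting cost, and put \(h(\bu) \Let \bigl(\varphi_t(z_t(\bu))\bigr)_{t=1}^N\). These maps are compositions of \(C^1\) maps. By hypothesis, \(\bu^\circ\) minimizes \(J\) over the convex compact set \(\U \Let \U_0 \times \cdots \times \U_{N-1}\) subject to \(h(\bu) \le 0\) and \(F\bu = 0\).

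For each integer \(k \ge 1\), choose a minimizer \(\bu^k\) over \(\U\) of
\[
P_k(\bu) \Let J(\bu) + \norm{\bu - \bu^\circ}^2 + \tfrac{k}{2}\bigl(\norm{h(\bu)^+}^2 + \norm{F\bu}^2\bigr),
\]
and put \(\lambda^k \Let \bigl(1,\, k\, h(\bu^k)^+,\, k F\bu^k\bigr)\), so that \(\norm{\lambda^k} \ge 1\). Restrict \(k\) to a subsequence along which
\[
\bu^k \to \bar{\bu} \in \U \quad \text{and} \quad -\lambda^k / \norm{\lambda^k} \to (\etac, \etax, \etah),
\]
where \(\etax = (\etax_t)_{t=1}^N\). The second limit is a unit vector with \(\etac \le 0\) and \(\etax \le 0\), which gives \ref{c:weak} and \ref{c:sign}.

We have \(P_k(\bu^k) \le P_k(\bu^\circ) = J(\bu^\circ)\). Since \(J\) is bounded on \(\U\), this forces \(h(\bu^k)^+ \to 0\) and \(F\bu^k \to 0\), so \(\bar{\bu}\) is feasible. The same inequality and the optimality of \(\bu^\circ\) then give
\[
J(\bar{\bu}) + \norm{\bar{\bu} - \bu^\circ}^2 \le J(\bu^\circ) \le J(\bar{\bu}),
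\]
whence \(\bar{\bu} = \bu^\circ\). By the definition of \(\lambda^k\), for all large \(k\),
\begin{equation}
\label{e:violation}
\varphi_t^{(j)}\bigl(z_t(\bu^k)\bigr) > 0 \quad \text{whenever } (\etax_t)^{(j)} \neq 0.
\end{equation}
Letting \(k \to \infty\) and recalling that \(\varphi_t(z_t^\circ) \le 0\), we get \ref{c:slack}.

The function \(y \mapsto \frac{1}{2}\norm{y^+}^2\) is \(C^1\) with gradient \(y^+\). As \(\U\) is convex, the derivative of \(P_k\) at its minimizer \(\bu^k\) towards any \(\bu \in \U\) is non-negative. With \(\Psi \Let (J, h, F)\) this reads
\[
\ip{\lambda^k}{\D\Psi(\bu^k)(\bu - \bu^k)} + 2\ip{\bu^k - \bu^\circ}{\bu - \bu^k} \ge 0.
\]
Divide by \(-\norm{\lambda^k}\) and let \(k \to \infty\). The second term tends to zero, so the Lagrangian
\[
L(\bu) \Let \etac J(\bu) + \ip{\etax}{h(\bu)} + \ip{\etah}{F\bu}
\]
satisfies
\begin{equation}
\label{e:lagrange}
\D L(\bu^\circ)(\bu - \bu^\circ) \le 0 \quad \text{for every } \bu \in \U.
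\end{equation}
If \(\etac \neq 0\), divide \((\etac, \etax, \etah)\) by \(\lvert \etac \rvert\). Then \(\etac \in \{-1, 0\}\), and \ref{c:weak}, \ref{c:slack}, \ref{c:sign}, \eqref{e:violation} and \eqref{e:lagrange} still hold.

\subsubsection*{\ref{s:two} Adjoints via the tails of the Lagrangian}
Starting from \(V_N \Let \etac c_N + \ip{\etax_N}{\varphi_N}\), define \(C^1\) functions \(Q_t\) for \(t \in [N]\) and \(V_t\) for \(t \in [N]^*\) backwards in time by
\begin{align}
Q_t(q, x, u) &\Let \etac c_t(q, x, u) + \ip{\etah}{\tF_t u} \notag\\
&\qquad + V_{t+1}\bigl(q \, s_t(q, x), f_t(q, x, u)\bigr), \label{e:Q}\\
V_t(q, x) &\Let Q_t(q, x, u_t^\circ) + \ip{\etax_t}{\varphi_t(q, x)}. \label{e:V}
\end{align}
Thus \(V_t(z)\) is the sum of the terms of \(L\) with time index at least \(t\), when the system is at \(z\) at time \(t\) and the controls \(u_t^\circ, \ldots, u_{N-1}^\circ\) are applied. A change in the control at time \(t\) does not affect \(z_0, \ldots, z_t\), and therefore
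\begin{equation}
\label{e:onestage}
L(u_0^\circ, \ldots, u_{t-1}^\circ, w, u_{t+1}^\circ, \ldots, u_{N-1}^\circ) = Q_t(z_t^\circ, w) + C_t
\end{equation}
with \(C_t\) independent of \(w \in \R^m\). For \(t \in [N]\) we set
\begin{equation}
\label{e:adjoints}
\begin{aligned}
\beta_t &\Let T_e^*\Phi_{q_{t+1}^\circ}\bigl(\D_q V_{t+1}(z_{t+1}^\circ)\bigr),\\
\etaf_t &\Let \D_x V_{t+1}(z_{t+1}^\circ),
\end{aligned}
\end{equation}
and \(\etag_t \Let (\kappa_t^*)^{-1} \beta_t\); the linear map \(\kappa_t : \g \to \g\) is invertible by \ref{a:diffeo} and \ref{a:step}. For \(t = N-1\), the definition \eqref{e:adjoints} is \ref{c:trans}.

\subsubsection*{\ref{s:three} The conditions in Hamiltonian form}
Fix \(t \in [N]\), and let \((q, x, u)\) move along a curve that passes through \((q_t^\circ, x_t^\circ, u_t^\circ)\) with an arbitrary velocity \((q_t^\circ \chi, y, v)\), where \((\chi, y, v) \in \g \times \R^d \times \R^m\). Write \(s = s_t(q, x)\) and \(f = f_t(q, x, u)\), and let a prime denote the derivative along the curve. At the point in question, where \(s = s_t^\circ\) and \((qs, f) = z_{t+1}^\circ\), the product rule and the chain rule give
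\begin{align*}
(qs)^{-1}(qs)' &= s^{-1} \chi s + s^{-1} s',\\
(\exp^{-1} s)' &= \kappa_t(s^{-1} s').
\end{align*}
By \eqref{e:adjoints} and \(\beta_t = \kappa_t^* \etag_t\), it follows that
\begin{align*}
&\bigl(V_{t+1}(qs, f)\bigr)' = \ip{\beta_t}{(qs)^{-1}(qs)'} + \ip{\etaf_t}{f'}\\
&\quad = \ip{\beta_t}{s^{-1} \chi s} + \ip{\etag_t}{(\exp^{-1} s)'} + \ip{\etaf_t}{f'}.
\end{align*}
Comparing \eqref{e:Q} with \eqref{e:H}, we obtain
\begin{equation}
\label{e:key}
Q_t' = H' + \ip{\Ad^*_{(s_t^\circ)^{-1}} \beta_t}{\chi},
\end{equation}
where the arguments \((\etag_t, \etaf_t, t)\) of \(H\) are held fixed.

\textbf{\emph{State and adjoint dynamics}}: Since \(\D_\varrho H(\gamma_t^\circ) = \exp^{-1}(s_t^\circ)\) and \(\D_\zeta H(\gamma_t^\circ) = f_t(z_t^\circ, u_t^\circ)\), the state equations in \ref{c:dyn} restate \eqref{e:system}, and \((s_t^\circ)^{-1} = \exp(-\D_\varrho H(\gamma_t^\circ))\). For \(t \in [N]^*\), differentiate \eqref{e:V} along a curve with \(v = 0\), using \eqref{e:adjoints} on the left and \eqref{e:key} on the right:
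\[
\ip{\beta_{t-1}}{\chi} + \ip{\etaf_{t-1}}{y}
= H' + \ip{\etax_t}{\varphi_t'} + \ip{\Ad^*_{(s_t^\circ)^{-1}} \beta_t}{\chi}.
\]
The cases \(y = 0\) and \(\chi = 0\) are the two adjoint equations in \ref{c:dyn}.

\textbf{\emph{Gradient condition}}: By \eqref{e:onestage}, and by \eqref{e:key} with \(\chi = 0\) and \(y = 0\),
\[
\D_{u_t} L(\bu^\circ) = \D_u Q_t(z_t^\circ, u_t^\circ) = \D_u H(\gamma_t^\circ).
\]
Hence \ref{c:grad} is \eqref{e:lagrange} for the control \(\bu\) obtained from \(\bu^\circ\) by replacing \(u_t^\circ\) with \(w \in \U_t\).

\textbf{\emph{Non-triviality}}: Only \ref{c:strong} remains. Suppose that \(\etac\), \(\etah\) and all the \(\etag_t\) and \(\etaf_t\) vanish. Then the adjoint equations and \ref{c:trans} reduce to \(\etax_t \D\varphi_t(z_t^\circ) = 0\) for \(t \in [N+1]^*\). By \ref{c:weak}, some \(\etax_t\) is non-zero. In view of \ref{c:sign} and \eqref{e:violation}, the vector \(\mu = \etax_t\) and the points \(z_t(\bu^k) \to z_t^\circ\), with \(k\) large, show that \(\varphi_t\) is not quasinormal at \(z_t^\circ\). This proves \ref{c:strong} and completes the proof of Theorem \ref{th:main}. \hfill\(\square\)

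\section{Examples}
\label{sec:examples}

The first example shows that the hypothesis in \ref{c:strong} cannot simply be dropped. The second shows that it holds for the kind of state constraints used in the experiments of \cite{KPPCB}.

\subsubsection*{A degenerate state constraint}
Let \(G\) be any matrix Lie group, \(s_t \equiv e\), and \(\mathcal{O}\) a small neighbourhood of \(0\). Take \(N = 2\), \(d = m = \ell = 1\), \((\bar{q}, \bar{x}) = (e, 0)\), and
\begin{gather*}
f_t = x + u, \quad \U_t = [-1, 1], \quad \varphi_1 = \varphi_2 = -x^3,\\
c_0 = u, \quad c_1 = c_2 = 0, \quad \tF_0 = 1, \quad \tF_1 = -1.
\end{gather*}
Here \eqref{e:freq} removes the frequency \(\pi\). The feasible controls are those with \(u_0 = u_1 \in [0, 1]\), so the unique solution is \(\bu^\circ = 0\), with \(x_t^\circ = 0\) for all \(t\).

Consider any multipliers satisfying \ref{c:dyn}--\ref{c:grad}. Since \(\D\varphi_t(z_t^\circ) = 0\), condition \ref{c:trans} gives \(\beta_1 = 0\) and \(\etaf_1 = 0\), and then \ref{c:dyn} gives \(\beta_0 = 0\) and \(\etaf_0 = 0\). Thus \(\etag_0 = \etag_1 = 0\) as well. As \(u_t^\circ\) is interior to \(\U_t\), condition \ref{c:grad} at \(t = 1\) and \(t = 0\) reads
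\[
\etaf_1 - \etah = 0, \qquad \etac + \etaf_0 + \etah = 0.
\]
Hence \(\etah = \etac = 0\), and no multipliers satisfy all the conditions printed in \cite[Theorem III.1]{KPPCB}. Condition \ref{c:weak} is met by taking \(\etax_1 = -1\) and all the other multipliers zero.

\subsubsection*{Momentum bounds and a prescribed final state}
Consider a problem \eqref{e:problem} on \(\SO(3) \times \R^3\) with bounds \(\lvert x_t^{(i)} \rvert \le b^{(i)}\) for \(t \in [N]^*\) and a prescribed final state \(z_{\mathrm{f}}\). The bounds are pairs of affine inequalities, and so are quasinormal by Remark \ref{r:quasi}. To encode the final state, take a smooth map \(\psi : \SO(3) \times \R^3 \to \R^6\) that restricts to a chart on a neighbourhood \(W\) of \(z_{\mathrm{f}}\), with \(\psi(z_{\mathrm{f}}) = 0\), and a smooth function \(r\) that is negative at \(z_{\mathrm{f}}\) and positive outside \(W\). With \(\varphi_N \Let (\psi, -\psi, r)\), the inequality \(\varphi_N(z) \le 0\) holds exactly when \(z = z_{\mathrm{f}}\). The active components are linear in the chart, so \(\varphi_N\) is quasinormal at \(z_{\mathrm{f}}\), although it is not regular in the sense of \cite{ACB}.

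For such a problem every feasible trajectory satisfies \ref{c:weak} and \ref{c:dyn}--\ref{c:sign}: give \(\psi\) and \(-\psi\) equal negative multipliers and set all the others to zero. Condition \ref{c:strong} excludes this choice, and Theorem \ref{th:main} yields the conclusions of \cite[Theorem III.1]{KPPCB} exactly as printed.

\end{document}
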